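# Fair Cohort Selection Under Few Arrival Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ilvento showed how to select exactly $n$ of $N$ candidates online, preserving individual fairness, when the candidates arrive in uniformly random order. For an adversarial order their solution is a lottery. We determine how far the random-order assumption can be weakened, measured by the number of orders that may occur. With one order, the lottery is the only fair rule. With two, the fraction of the optimal fair utility that can be guaranteed rises from $\alpha=n/N$ to $1-(1-\alpha)^2$. Our main lower bound shows that essentially nothing more is possible until there are $\log_2\log_2N$ orders. This threshold is sharp: $(1+o(1))\log_2\log_2N$ orders do strictly better. For fixed $\alpha$ and $\delta$, we show that $O(\log\log N)$ orders give a $1-\delta$ fraction of the offline optimum, with exact fairness and irrevocable decisions. If fairness may be violated by an additive $\eta$, the number of orders needed is $\Theta(\log\log\min\{N,1/\eta\})$.

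## 1 Introduction

A fellowship committee interviews $N$ applicants for exactly $n$ places and must answer each applicant on the spot. Each interview produces a score. The scores are individually fair [8], so that similar applicants score similarly, and the committee wants the chances of receiving a fellowship to be fair too. This is the online cohort selection problem of Dwork and Ilvento [9]. It is a problem of composition, because every acceptance changes what is left for everyone else.

Dwork and Ilvento give two solutions when $N$ is known. If the interview schedule is uniformly random, their mechanism PermuteThenClassify is fair and uses the scores. If the schedule is adversarial, they ignore the scores and hold a lottery. Can the lottery be improved? Does a useful rule need all $N!$ schedules?

We let the schedule be drawn from a distribution on $m$ orders. We then ask for the best *ratio*: the fraction of the optimal offline fair utility that a fair online rule can guarantee on every input. For $\alpha=n/N\le1/2$, the answers are as follows.

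| Number of orders | Best ratio |
|---|---|
| $1$ | $\alpha$ |
| from $2$ to $\log_2\log_2N-\omega(1)$ | $(1+o(1))\,(1-(1-\alpha)^2)$ |
| $(1+o(1))\log_2\log_2N$ | at least $(1-o(1))\,(1-(1-\alpha)^3)$, if $\alpha\le1/3$ |
| $O_{\alpha,\delta}(\log\log N)$ | at least $1-\delta$, for large $N$ |

**One and Two Orders** (Section 3). For a fixed order, the lottery of [9] is the only fair solution. An order and its reverse already allow a rule whose selection probabilities are affine in the scores.

**Lower Bounds** (Section 4). With few orders, fairness is rigid. The advantage of a qualified over an unqualified applicant cannot depend on how many applicants are qualified, so the committee cannot favor qualified applicants more strongly when they are scarce. The argument uses only that equal scores are treated equally, and it tolerates approximate fairness.

**Repairing Nearly Fair Systems** (Section 5). We show how a few rarely used orders can cancel the unfairness of a nearly fair rule exactly. This gives a construction that matches the lower bound, including its leading constant.

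**Near-Optimal Selection** (Section 6). The same method approaches the offline optimum. For every $n\le N/2$, the number of orders needed to keep $90\%$ of the utility of PermuteThenClassify lies between $\Omega(N/n+\log\log N)$ and $(N/n)^{O(1)}\log\log N$.

**Implications of Our Results.** Our hard inputs have scores in $\{0,1\}$. Without fairness, a greedy rule is optimal on them in any single order, so the need for more orders comes entirely from fairness. When a constant fraction of the applicants is selected this need is very small, provided the rule is designed together with the schedules.

### 1.1 Related Work

The closest work after [9] is by Bairaktari et al. [3]. They find the optimal offline fair cohort, which is our benchmark. Their online algorithm for this objective is approximately fair and keeps candidates on hold until the stream ends. We assume that $N$ is known and obtain exact fairness with immediate decisions. Dwork, Ilvento and Jagadeesan [10] study cohort selection inside pipelines. Arsenis and Kleinberg [2] study individual fairness for stopping rules with known value distributions.

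Kesselheim, Kleinberg and Niazadeh [15] asked how little randomness an arrival order needs; see also [13]. For the secretary problem the answer is $\Theta(\log\log N)$ *bits*, which corresponds to polylogarithmically many orders. Our $\log\log N$ counts the orders themselves. Arsenis, Drosis and Kleinberg [1] found a plateau similar to ours for threshold prophet inequalities, where an order and its reverse are essentially optimal until logarithmically many orders are allowed. These problems have no fairness constraint.

Running PermuteThenClassify unchanged on a small family of orders does not work. For $n=1$, its fairness on Boolean scores forces min-wise independence, which requires exponentially many orders [5].

Our combinatorial tools are classical. Families in which each member of each triple is last in some order go back to Dushnik [7] and Spencer [18]. We use the lexicographic construction from [18] and the Erdős–Szekeres theorem [11]. Our contribution is the rigidity lemma, which applies to arbitrary fair rules, and the constructions that turn such families into exactly fair rules.

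## 2 Preliminary Definitions and Assumptions

### 2.1 General Terminology

The universe $U$ has $N\ge16$ candidates. The cohort size is $n=\alpha N\ge1$, with $\alpha\le1/2$. Candidate $u$ has a score $p_u\in[0,1]$, the probability that the underlying classifier accepts $u$. The mean score is $\bar p$. Variances and covariances are over a uniformly random candidate. Logarithms are base 2, and $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$.

**Definition (System).** A *system with $m$ orders* consists of a distribution supported on at most $m$ orders of $U$ and a randomized selection rule. The order is drawn independently of the scores and announced to the rule. The rule learns $p_u$ when $u$ arrives and must then accept or reject $u$. It must accept exactly $n$ candidates. We write $q_u(p)$ for the probability, over the order and the rule, that $u$ is accepted.

An *allocation* for an order is a family of functions $f_u(p)\in[0,1]$ with sum $n$, where $f_u$ depends only on the scores of $u$ and its predecessors.

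**Lemma 1.** *For a given order, the acceptance probabilities of selection rules are exactly the allocations.*

*Proof.* A rule clearly yields an allocation. For the converse, use systematic sampling [17]. Let $F_j$ be the total allocation of the first $j$ arrivals, and draw $x$ uniformly from $[0,1)$. Accept the $j$th arrival if $(F_{j-1},F_j]$ meets $x+\mathbb Z$. ∎

### 2.2 Individual Fairness and Utility

**Definition (Fairness).** A system is *$\eta$-fair* if $|q_u(p)-q_v(p)|\le|p_u-p_v|+\eta$ for all $p,u,v$. It is *fair* if this holds with $\eta=0$.

As in [3], a fair system is one that preserves individual fairness for every metric under which the scores are fair.

**Definition (Ratio).** The *utility* of $q$ is $\sum_uq_up_u=N(\alpha\bar p+\operatorname{Cov}(q,p))$. Let $\mathrm{OPT}(p)$ be its maximum over all $q\in[0,1]^U$ with sum $n$ and $|q_u-q_v|\le|p_u-p_v|$. The *ratio* of a system is the infimum over $p\ne0$ of its utility divided by $\mathrm{OPT}(p)$.

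The lottery $q\equiv\alpha$ shows that $\mathrm{OPT}(p)\ge N\alpha\bar p$. We use two earlier results.

* The optimum is attained by $q_u=\operatorname{clip}(p_u+\tau)$, with $\tau$ chosen to make the sum $n$ [3, Theorem 3.1].
* PermuteThenClassify is fair [9]. It uses a uniformly random order and accepts each $u$ with probability $p_u$ while places remain. Once the remaining candidates are as few as the remaining places, it accepts them all.

On the indicator vector of a set $S$, both $\mathrm{OPT}$ and the utility of PermuteThenClassify equal $\min\{|S|,n\}$.

## 3 One and Two Orders

**Proposition 2.** *A fair system with one order has $q_u(p)=\alpha$ for all $u$ and $p$.*

*Proof.* Suppose the claim holds for the first $j-1$ arrivals, and let $u$ be the $j$th. Changing all later scores to $p_u$ does not change $q_u$. The last $N-j+1$ candidates then have equal probabilities, which sum to $n-(j-1)\alpha$. So $q_u=\alpha$. ∎

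The next two levels of performance come from the rules
$$q^{(k)}_u=\alpha+\lambda_k(p_u-\bar p),\qquad \lambda_2=\alpha,\quad\lambda_3=\alpha(2-\bar p).$$

**Lemma 3.** *For $k\in\{2,3\}$ and $\alpha\le1/k$, the rule $q^{(k)}$ satisfies the fairness inequalities and has utility at least $(1-(1-\alpha)^k)\,\mathrm{OPT}$.*

*Proof.* Fairness holds because $0\le\lambda_k\le1$. Let $p\ne0$, let $q$ be optimal, and put $C=\operatorname{Cov}(q,p)$. Then
$$C=\tfrac12\,\mathbb E_{u,v}(q_u-q_v)(p_u-p_v)\le\operatorname{Var}p,\qquad \alpha\bar p+C\le\min\{\alpha,\bar p\}.$$
So the utility of $q^{(k)}$ divided by $\mathrm{OPT}$ is at least
$$\frac{\alpha\bar p+\lambda_kC}{\alpha\bar p+C}=\lambda_k+(1-\lambda_k)\frac{\alpha\bar p}{\alpha\bar p+C}\ge1-(1-\lambda_k)(1-\max\{\alpha,\bar p\}).$$
This settles $k=2$. For $k=3$, the product on the right increases on $\bar p\le\alpha$. On $\bar p\ge\alpha$ its derivative is $3\alpha-1-2\alpha\bar p\le0$. Its maximum is therefore $(1-\alpha)^3$. ∎

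**Proposition 4.** *There is a fair system with two orders and ratio at least $1-(1-\alpha)^2$.*

*Proof.* Use any order and its reverse with equal probability, and allocate
$$f_u=\frac\alpha N\Big(1+2\sum_{v\text{ after }u}p_u+2\sum_{v\text{ before }u}(1-p_v)\Big).$$
These numbers lie in $[0,2\alpha]$ and sum to $n$. Their average over the two orders is $q_u^{(2)}$. ∎

## 4 Lower Bounds

### 4.1 Exact Fairness

We now show that further orders bring almost no improvement until there are $\log\log N$ of them.

**Theorem 5.** *Let $t\ge2$ be an integer. Every fair system with $m\le\log\log N-t$ orders has ratio at most*
$$1-(1-\alpha)^2+6\alpha\cdot2^{-2^t},$$
*even on scores in $\{0,1\}$.*

We state the main lemma in a form that also covers approximate fairness. Fix disjoint sets of candidates, called *bundles*, all of the same size $N/G$. A *chain* is a sequence of bundles with the following property: in each order of the system, either every bundle arrives entirely before the next one, or every bundle arrives entirely after the next one. For Theorem 5, the bundles are single candidates and $\eta=0$.

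**Lemma 6 (Rigidity).** *Take an $\eta$-fair system and disjoint chains of length $\ell\ge7$. Delete the second, fourth and sixth bundle of each chain, and let $W$ be the union of the remaining bundles of the chains. Let $S\subseteq W$ be a nonempty union of bundles with $|S|\le n$. On the indicator vector of $S$, the utility divided by $\mathrm{OPT}$ is at most*
$$\alpha+\Big(1-\frac{|S|}N\Big)\frac n{|W|}+O(\eta G^4).$$

*Proof.* Consider any union $S\subseteq W$ of $s$ bundles, with score 1 on $S$ and 0 elsewhere. Let $a(S)$ and $b(S)$ be the average acceptance probabilities inside and outside $S$. Every $q_u$ is within $\eta$ of the corresponding average.

For $S\ne\emptyset$, define the *advantage* $c(S)=a(S)-b(S)$. Since the probabilities sum to $n$,
$$F(S):=G(\alpha-b(S))=s\,c(S).$$
Also $F(\emptyset)=0$. We will show that $c$ is nearly constant.

For bundles $i,j$ outside $S$, write
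$$\Delta_{ij}F(S)=F(S\cup i\cup j)-F(S\cup i)-F(S\cup j)+F(S),$$
and likewise for other functions. Suppose that $u$ belongs to a bundle strictly between $i$ and $j$ in a chain. In each order, $u$ arrives before all of $i$ or before all of $j$, so its allocation ignores one of the two. Averaging over the orders gives
$$\Delta_{ij}q_u(S)=0.\tag{1}$$

The deleted bundles cut each chain into four segments. In one chain, choose a bundle from each segment, and call these $1,2,3,4$ in chain order. Fix $S$ outside these four bundles. Index the sixteen resulting inputs by the set $I\subseteq\{1,2,3,4\}$ of bundles included.

Between any two of the four lies a deleted bundle, whose score is always 0. By (1), $\Delta_{ij}b=O(\eta)$, and so $\Delta_{ij}F=O(\eta G)$. Hence there are numbers $x_1,\dots,x_4$ such that adding bundle $i$ always increases $F$ by $x_i+O(\eta G)$.

Now suppose that $i,j\notin I$ and that some member of $I$ lies between them. Then (1) also gives $\Delta_{ij}a(I)=O(\eta)$, and so $\Delta_{ij}c(I)=O(\eta)$. With $s$ the total number of bundles in input $I$, we have the identity
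$$\Delta_{ij}F(I)=(s+1)\,\Delta_{ij}c(I)+c(I\cup\{i,j\})-c(I).$$
It follows that $c(I\cup\{i,j\})-c(I)=O(\eta G)$. Comparing $F=sc$ at these two inputs gives
$$x_i+x_j=2c(I)+O(\eta G^2).\tag{2}$$

Put $x=(x_1+x_4)/2$, and write $\approx$ for equality up to $O(\eta G^3)$.

1. By (2) with $(i,j)=(1,4)$, we have $F\approx sx$ at the inputs $\{2\}$, $\{3\}$ and $\{2,3\}$.
2. Taking differences among these three inputs gives $x_2\approx x_3\approx x$.
3. By (2) with $(i,j)=(1,3)$ and $I=\{2\}$, we get $x_1\approx x$. Hence $x_4\approx x$ too.

So $F\approx sx$ at all sixteen inputs, and $c\approx x$ at those with $s\ge1$.

Every bundle of $W$ belongs to such a quadruple. Thus adding one bundle to a nonempty $S$ changes $c$ by $O(\eta G^3)$, and $c(S)=c(W)+O(\eta G^4)$. Since $b(W)\ge0$, we have $c(W)\le n/|W|$. Finally, when $|S|\le n$, the utility divided by $\mathrm{OPT}$ is $a(S)=\alpha+(1-|S|/N)\,c(S)$. ∎

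*Proof of Theorem 5.* Let $\ell=2^{2^t}\ge16$, so that $\ell\le\ell^{2^{m-1}}\le\sqrt N$. Any sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$ [11]. List any $\ell^{2^{m-1}}$ candidates in the first order, and apply this fact once for each other order. The result is a chain of $\ell$ candidates.

Remove such chains until fewer than $\sqrt N\le N/\ell$ candidates remain. In Lemma 6 we then have $|W|\ge(1-4/\ell)N\ge n$. Taking $|S|=n$ bounds the ratio by
$$\alpha+\frac{\alpha(1-\alpha)}{1-4/\ell}\le1-(1-\alpha)^2+\frac{6\alpha}\ell.\qquad∎$$

For intuition, suppose nearly all fellowship applicants are qualified. Then there are only enough places to give each of them an advantage of about $\alpha$. Rigidity forces the committee to use that same advantage when qualified applicants are rare.

### 4.2 Approximate Fairness

**Theorem 7.** *Fix $\alpha\le1/2$ and $\zeta>0$, and let $H=\min\{N,1/\eta\}\to\infty$. Every $\eta$-fair system with $m\le(1-\zeta)\log\log H$ orders has ratio at most $1-(1-\alpha)^2+o(1)$.*

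*Proof.* Fix $\ell\ge16$, and put $E=\ell^{2^{m-1}}$ and $J=4\ell mE$. Cut each order into $J$ intervals of size at most $2N/J$. The common refinement of these partitions has at most $J^m=H^{o(1)}$ cells. Split each cell into bundles of size $\lceil N/H^{1/5}\rceil$, discarding $o(N)$ candidates in total. Then $G\to\infty$ and $\eta G^4\to0$.

Suppose the unused bundles cover more than $N/\ell$ candidates. We can greedily choose $E$ of them so that no two share an interval in any order, since each choice rules out at most $2mN/J$ candidates. Each order arranges these $E$ bundles linearly. As before, they contain a chain of length $\ell$.

Repeating this gives $|W|\ge(1-4/\ell-o(1))N$. Apply Lemma 6 with $n-N/G<|S|\le n$. The ratio is at most $1-(1-\alpha)^2+O(1/\ell)+o(1)$, and $\ell$ was arbitrary. ∎

### 4.3 Small Cohorts

**Proposition 8.** *Every fair system with $m$ orders has ratio at most $2\sqrt{m\alpha}$, even on scores in $\{0,1\}$.*

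*Proof.* Let order $j$ have probability $w_j$. Let $f_{ju}$ be its allocation to $u$ when $u$ alone has score 1. Suppose $u$ is $k$th from the end of this order, and raise the scores of all its successors to 1. Its allocation in order $j$ is unchanged, while fairness now gives $q_u\le n/k$. Hence
$$w_jf_{ju}\le\min\{w_j,n/k\}\le\sqrt{w_jn/k}.$$
Sum over $j$ and average over $u$. Some $u$, when it alone has score 1, is accepted with probability at most $2\sqrt\alpha\sum_j\sqrt{w_j}\le2\sqrt{m\alpha}$. ∎

## 5 Repairing Nearly Fair Systems

### 5.1 Transfers

A lottery has slack, since each allocation can move by $\alpha$ in either direction. We use this slack to correct another system.

**Definition (Transfer).** A *transfer* $(V,v,w,g)$ consists of a set $V\subset U$, a *recipient* $v\in V$, a *payer* $w\notin V$, and a real *amount* $g$ depending only on the scores in $V$. Its effect is to add $g$ to $q_v$ and subtract $g$ from $q_w$. An order *serves* the transfer if $v$ is the last member of $V$ to arrive and $w$ arrives later.

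Fix a finite collection of transfers and a distribution $\mathcal Y$ on orders that serves each of them with positive probability. The *load* of a candidate is the sum of $|g|/\Pr_{\mathcal Y}[\text{served}]$ over the transfers in which it is the recipient or the payer.

**Lemma 9 (Repair).** *Suppose the transfers change the acceptance probabilities of a system into $q^*$, and every load is at most $\alpha\delta$ on every input, where $0<\delta<1$. Then some system has acceptance probabilities exactly $(1-\delta)q^*+\delta\alpha$. It uses only the original orders and those of $\mathcal Y$.*

*Proof.* With probability $1-\delta$, run the original system. Otherwise draw an order from $\mathcal Y$, start from the constant allocation $\alpha$, and carry out every served transfer with its amount multiplied by
$$\frac{1-\delta}{\delta\Pr_{\mathcal Y}[\text{served}]}.$$
Each amount is known when either party arrives. The total remains $n$, and every entry lies in $[0,2\alpha]$. So this is an allocation. Taking expectations gives the claim. ∎

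### 5.2 Block Orders

Partition $U$ into $K\le N$ *blocks*, each of size $h$ or $h+1$, where $h=\lfloor N/K\rfloor$. These sizes lie between $N/2K$ and $2N/K$. Label the members of each block with distinct strings in $\{0,1\}^L$, where $L=\lceil\log N\rceil$.

A *block order* is specified by a permutation of the blocks and a *mask* $x\in\{0,1\}^L$. Blocks arrive one after another, each sorted lexicographically by $\text{label}\oplus x$. Two members of a block are compared at the first coordinate where their labels differ. So, as in [18], a given member can be placed after two given others by fixing at most two coordinates of the mask.

**Lemma 10.** *The following exist.*

*(a) For $2\le j\le K$, a list of $O(j^3\log K)$ permutations of the blocks with this property. Among any $i\le j$ blocks, any specified two are second to last and last, respectively, in at least a $1/(2i^2)$ fraction of the list.*

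*(b) A list of $O(\log L)$ masks in which each pair of coordinates shows each of the four patterns at least $1/8$ of the time.*

*(c) For $M\ge2$, a collection of $M$ groups, each of $\frac{\log L}{M-1}+O(\log\log L)$ masks, such that each pattern on each pair of coordinates occurs in at least two groups.*

*Proof.* Parts (a) and (b) follow from independent uniform sampling, a Chernoff bound and a union bound. In (a) there are at most $K^{j+1}$ events, and one involving $i$ blocks has probability at least $1/i^2$. In (b) there are at most $4L^2$ events, each of probability $1/4$.

For (c), let $k$ be even. Consider the $Q=\frac12\binom k{k/2}$ binary columns of length $k$ that have weight $k/2$ and first entry 1. Any two of them show all four patterns [14, 16]: they share a 1, hence also a 0, and neither contains the other. Index these columns by $\mathbb Z_Q$, and take the least even $k$ with $Q^{M-1}\ge L$.

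Assign to each coordinate a distinct word in $\mathbb Z_Q^M$ with sum zero. The $i$th symbol specifies that coordinate's column in the $k$ masks of group $i$. Two such words differ in at least two places, as required. ∎

### 5.3 The Threshold Is Sharp

**Theorem 11.** *For $n\le N/3$, there is a fair system with $(1+o(1))\log\log N$ orders and ratio at least $(1-o(1))(1-(1-\alpha)^3)$. The $o(1)$ terms depend only on $N$.*

*Proof.* Put $m_0=\log\log N$, $M=\lceil\sqrt{m_0}\rceil$, $K=M^2$ and $\xi=m_0^{-1/4}$. Group the blocks into $M$ *districts* of $M$ blocks each, and arrange the districts in a cycle.

*The target.* For a triple $t\in U^3$, toss an independent coin of bias $p_{t_j}$ for each slot $j$. Given an ordering of the slots, the winner is the first slot showing heads, or the last slot if none does. Let $Q_j(t)$ be the probability that slot $j$ wins under a uniform ordering. For uniform $t$,
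$$3\,\mathbb E[Q_1(t)\mid t_1=u]=p_u(3-3\bar p+\bar p^2)+(1-p_u)(1-\bar p)^2=1+(2-\bar p)(p_u-\bar p).$$
So $q^{(3)}_u$ is $n$ times the probability that the winning slot holds $u$.

*A nearly fair system.* By random sampling, there is a list of $O(\xi^{-2}\log K)$ block orders that orders any three distinct blocks within total variation distance $\xi$ of uniform. Draw an order from this list. Allocate to $u$ the value $n$ times the probability that the winning slot holds $u$, where $t$ is uniform and the slots are ordered by arrival, with ties broken by index. This is an allocation, since its entries are at most $3\alpha\le1$.

Let $\tilde Q_j(t)$ be the probability that slot $j$ wins in this system, and put $D_j(t)=Q_j(t)-\tilde Q_j(t)$. Then $\sum_jD_j(t)=0$ and $|D_j(t)|\le1$. If $t$ meets three blocks, then $|D_j(t)|\le\xi$.

*The transfers.* For each $t$ we choose a set $Z(t)$ of payers. For each slot $j$ and each $w\in Z(t)$, we include the transfer
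$$\Big(\{t_1,t_2,t_3\},\ t_j,\ w,\ \frac{nD_j(t)}{N^3|Z(t)|}\Big).$$
The three payments of $w$ cancel, so these transfers produce exactly $q^{(3)}$. There are two kinds of triples. We let $\mathcal Y$ be the equal mixture of the uniform distributions on the two families below.

1. *The triple meets at least two blocks.* Let $Z(t)$ consist of all candidates in the other blocks. Use Lemma 10(a) with $j=4$, together with the all-zero and all-one masks. These $O(\log K)$ orders serve each such transfer with constant probability. The absolute amounts at any recipient total $O(\alpha(\xi+1/K))$. The same holds for any payer, because $|Z(t)|\ge N/2$.

2. *The triple lies in one block.* Let $Z(t)$ be the next district in the cycle. Pair the masks in group $i$ of Lemma 10(c) with the rotation of the cycle that puts district $i$ last. This gives $m_0+O(\sqrt{m_0}\log m_0)$ orders. At least two groups contain a mask placing $t_j$ last in $t$, and in at least one of them the district of $t$ is not last. So each transfer is served with probability $\Omega(1/m_0)$. The absolute amounts at any recipient total $O(\alpha/K^2)$. The same holds for any payer, because the districts have comparable sizes.

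Every load is thus $O(\alpha(\xi+1/K+m_0/K^2))=O(\alpha\xi)$. Lemma 9 gives a system with probabilities $(1-\delta)q^{(3)}+\delta\alpha$, where $\delta=O(\xi)$. It has $m_0+O(\sqrt{m_0}\log m_0)$ orders in all. Lemma 3 gives its fairness and its ratio. ∎

## 6 Near-Optimal Selection

### 6.1 Approaching the Offline Optimum

The offline optimum shifts all scores by a number $\tau$ that depends on the whole population. We estimate $\tau$ from the first few blocks, apply the estimate to most of the others, and let the last blocks absorb the error. We then repair the resulting unfairness.

**Theorem 12.** *There is an absolute constant $c$ with the following property. If $0<\delta\le1/2$ and $N\ge(\alpha\delta)^{-c}$, then some fair system with at most $(\alpha\delta)^{-c}\log\log N$ orders has ratio at least $1-\delta$.*

*Proof.* It suffices to obtain ratio $1-O(\delta)$ when $\delta$ is below a small absolute constant. Set $\varepsilon=(\alpha\delta)^3$, and let $P$ be the least power of two that is at least $\varepsilon^{-11}$. Put
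$$d=\lceil\varepsilon^{-3}\rceil,\qquad K=P+d,\qquad t=\lceil\delta P\rceil,\qquad\gamma=\varepsilon/K^3.$$
Use $K$ blocks, and write $N_\beta\in\{h,h+1\}$ for the size of block $\beta$. For large $c$ we have $h\ge1/\varepsilon$.

**Step 1: the orders.** In a permutation of the blocks, call the first $d$ blocks the *panel*, the last $t$ the *tail*, and the rest the *middle*. The permutation is *balanced* for a set $A$ of blocks if the densities of $A$ in the panel and in the middle are both within $\varepsilon$ of $|A|/K$. By Hoeffding's inequality for sampling without replacement [12], a uniform permutation is unbalanced for $A$ with probability at most $4e^{-2\varepsilon^2d}\le\gamma/2K$.

Draw $\lceil4K^3/\gamma^2\rceil$ independent uniform permutations. Identify the $P$ positions outside the panel with the field $\mathbb F_P$. Replace each permutation by its $P(P-1)$ images under the invertible affine maps of these positions. Each image is uniformly distributed. Apply Hoeffding's inequality to the independent groups of images, and take a union bound. We can then fix a list in which

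* each set $A$ is unbalanced in at most a $\gamma/K$ fraction of the list, and
* each block lies in the panel in at most a $2d/K$ fraction of the list.

Draw $\sigma$ from this list, and use any fixed mask. Independently draw a uniform representative $r_\beta$ from each block. Call $(\sigma,r)$ *good* if $\sigma$ is balanced for every set of the form $\{\beta:p_{r_\beta}\ge y\}$. There are at most $K$ nonempty such sets. So for all $p$ and $r$,
$$\Pr_\sigma[(\sigma,r)\text{ is not good}]\le\gamma.\tag{3}$$
For a good pair, consider any nondecreasing $[0,1]$-valued function of the score. Integrating over its level sets shows that its averages over the panel and middle representatives are each within $\varepsilon$ of its average over all representatives.

**Step 2: a nominal rule.** Let $R$ be the set of panel representatives. Put $\varphi_R(y)=\operatorname{clip}(y+\tau_R)$, where $\tau_R$ is the least number in $[-1,1]$ for which $\varphi_R(p_u)$ has average $\alpha$ over $u\in R$. Let $T=t(h+1)$, and let $T_\sigma\le T$ be the number of candidates in the tail. Define
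$$a_\beta=\begin{cases}\alpha&\text{in the panel},\\[2pt] \alpha+\frac{T_\sigma}T\big(\varphi_R(p_{r_\beta})-\alpha\big)&\text{in the middle},\\[2pt] \alpha-\frac1T\sum_{\beta'\text{ in the middle}}N_{\beta'}\big(\varphi_R(p_{r_{\beta'}})-\alpha\big)&\text{in the tail}.\end{cases}$$
Then $\sum_\beta N_\beta a_\beta=n$, and the panel and middle values lie in $[0,1]$. For a good pair, the tail value is within $(2\varepsilon+1/h)/\delta\le\alpha$ of $\alpha$, so it also lies in $[0,1]$.

The *nominal probability* of a candidate $u$ in block $\beta$ is $\mathbb E[a_\beta\mid r_\beta=u]$. Call a pair $\{u,v\}$ *generic* for $R$ if $u$ and $v$ lie in different blocks, neither of which meets $R$. Given the panel, each ordered pair of other blocks occupies a uniformly random pair of distinct positions, because of the affine maps. So the nominal probability of $u$ is
$$\alpha+\frac\theta N\,\mathbb E_R\sum_{v:\{u,v\}\text{ generic}}\big(\varphi_R(p_u)-\varphi_R(p_v)\big),\qquad\theta=\frac NT\cdot\frac{t(P-t)}{P(P-1)}.$$
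Since $Kh\le N\le K(h+1)$ and $\delta P\ge d+1$, we have $1-O(\delta)\le\theta\le1$.

Our target includes the missing pairs:
$$q^*_u=\alpha+\frac\theta N\,\mathbb E_R\sum_{v\in U}\big(\varphi_R(p_u)-\varphi_R(p_v)\big).$$
It satisfies the fairness inequalities, because each $\varphi_R$ is 1-Lipschitz.

**Step 3: a feasible system.** Number the blocks in the order $\sigma$, and put $A_j=\sum_{i\le j}N_ia_i$. Then $A_j\in[0,N]$. This is clear before the tail, and in the tail $A_j$ moves monotonically to $n$.

Set $\tilde A_0=0$, and let $\tilde A_j$ be the point nearest to $A_j$ in
$$\big[\tilde A_{j-1},\ \tilde A_{j-1}+N_j\big]\cap\Big[n-\sum_{i>j}N_i,\ n\Big].$$
By induction this interval is nonempty, and $\tilde A_K=n$. For a good pair, $\tilde A_j=A_j$ for all $j$. Both $A_j$ and $\tilde A_j$ depend only on the scores of the first $j$ representatives. Therefore, giving each $u$ in block $j$ the value
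$$\sum_{r:\,r_j=u}\Pr[r]\,(\tilde A_j-\tilde A_{j-1})$$
defines an allocation for $\sigma$.

**Step 4: the repair.** Let $\mathcal Y$ choose a permutation from Lemma 10(a), with $j=K$, and an independent mask from Lemma 10(b). We use two families of transfers.

The first restores the nominal probabilities. For each $\sigma$, $r$ and $j<K$, include
$$\big(\{r_1,\dots,r_j\},\ r_j,\ r_{j+1},\ \Pr[\sigma]\Pr[r]\,(A_j-\tilde A_j)\big).$$
Each is served with probability at least $1/(2K^2)$. A candidate is a representative with probability at most $2K/N$, and then takes part in at most two transfers for each $(\sigma,r)$. By (3), its load from this family is $O(K^2\cdot(K/N)\cdot N\gamma)=O(\varepsilon)$.

The second adds the missing pairs. For each $R$ and each non-generic pair of distinct candidates $\{u,v\}$, put
$$V=R\cup\{u,v\},\qquad g=\frac\theta N\Pr[R]\,\big(\varphi_R(p_u)-\varphi_R(p_v)\big).$$
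Let $Z$ consist of the candidates in blocks that do not meet $V$, so that $|Z|\ge N/2$. For each $w\in Z$, include $(V,u,w,g/|Z|)$ and $(V,v,w,-g/|Z|)$.

The set $V$ meets at most $d+2$ blocks and has at most three members in any one of them. So each of these transfers is served with probability at least $1/(16(d+3)^2)$. For fixed $u$, random $R$ and uniform $v$, the pair is non-generic with probability at most $2d/K+2(d+1)/K$. Hence the absolute amounts at any recipient total $O(d/K)$, and the same follows for any payer. The load from this family is $O(d^3/K)=O(\varepsilon)$.

The total load is at most $\alpha\delta$. Lemma 9 now gives a fair system with probabilities $(1-\delta)q^*+\delta\alpha$ and $\varepsilon^{-O(1)}\log\log N$ orders.

**Step 5: utility.** Let $\varphi(y)=\operatorname{clip}(y+\tau)$, with $\tau\in[-1,1]$, give the offline optimum. Let $\mu_R$ be the average of $\varphi_R(p_u)$ over $U$. The function $\varphi_R-\varphi$ has constant sign, so
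$$e_R:=\big|\operatorname{Cov}(\varphi_R(p)-\varphi(p),\,p)\big|\le\min\big\{|\mu_R-\alpha|,\ \bar p\,|\tau_R-\tau|\big\}.$$
We bound both terms in expectation.

For a good pair, the average of $\varphi_R$ over all $K$ representatives is within $\varepsilon$ of $\alpha$. Conditioned on $\sigma$ and $R$, this average has expectation $\mu_R+O(d/K+1/h)$. Together with (3), this gives $\mathbb E|\mu_R-\alpha|=O(\varepsilon)$.

Next let $\bar p_R$ be the mean score in $R$. Each candidate lies in $R$ with probability at most $4d/N$, so $\mathbb E\,\bar p_R\le4\bar p$. We have
$$\operatorname{clip}(\tau_R)\le\alpha\le\operatorname{clip}(\tau_R)+\bar p_R.$$
If $\bar p_R<\alpha$, this gives $|\tau_R-\alpha|\le\bar p_R$. So in all cases $|\tau_R-\alpha|\le2\bar p_R/\alpha$. Likewise $|\tau-\alpha|\le2\bar p/\alpha$. Thus $\bar p\,\mathbb E|\tau_R-\tau|=O(\bar p^2/\alpha)$.

The geometric mean of the two bounds gives $\mathbb E\,e_R=O(\bar p\sqrt{\varepsilon/\alpha})=O(\delta\alpha\bar p)$. The utility of our system is therefore
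$$N\Big(\alpha\bar p+(1-\delta)\,\theta\,\mathbb E_R\operatorname{Cov}(\varphi_R(p),p)\Big)\ge(1-O(\delta))\,\mathrm{OPT}(p).\qquad∎$$

**Corollary 13.** *Fix $\alpha\le1/2$ and $0<\delta<1/4$, and let $H=\min\{N,1/\eta\}\to\infty$. The least number of orders in an $\eta$-fair system with ratio at least $1-\delta$ is $\Theta(\log\log H)$.*

*Proof.* The lower bound is Theorem 7. If $H=N$, the upper bound is Theorem 12.

Otherwise, run that construction for ratio $1-\delta/2$ with the following change. Cut each block into at most $J=\lceil16/\eta\rceil$ pieces, which are either all singletons or all of size at most $4h/J$. Give labels to the pieces instead of the candidates. Lemma 10(b) then needs only $O(\log\log J)$ masks.

In the second family of Step 4, omit each $(R,\{u,v\})$ for which two distinct members of $V$ share a piece. The remaining transfers are served as before. With singleton pieces nothing is omitted. With larger pieces, $R$ meets the piece of $u$ with probability at most $4/J$, and at most a $4/J$ fraction of the candidates $v$ share a piece with a member of $R\cup\{u\}$.

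So each $q_u$ changes by at most $8/J\le\eta/2$. The system is $\eta$-fair, and it loses at most $\eta N\bar p=o(\mathrm{OPT})$ in utility. ∎

### 6.2 Cohorts of Every Size

Theorem 12 requires $N$ to be large compared with $N/n$. For smaller cohorts we can reproduce PermuteThenClassify directly.

**Proposition 14.** *Let $q^{\mathrm{PTC}}$ be the acceptance probabilities of PermuteThenClassify. For $0<\delta\le1/2$, some system with $(N/\delta)^{O(1)}$ orders has acceptance probabilities exactly $(1-\delta)q^{\mathrm{PTC}}+\delta\alpha$.*

*Proof.* Fix an order $\pi$ and the coin outcomes $x\in\{0,1\}^U$. If $v$ and $w$ are the $j$th and $(j+1)$st arrivals, let $g_{vw}(\pi,x)$ be the number accepted among the first $j$, minus $j\alpha$. For all other pairs let it be 0. This quantity does not depend on $x_w$ and has absolute value at most $N$. Moving $g_{vw}$ from $w$ to $v$, for all pairs, turns the constant vector $\alpha$ into the indicator of the selected cohort.

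Put $\xi=\delta/(2N^4)$. By Hoeffding's inequality, there is a list of $O(N^3/\xi^2)$ orders on which the average of $g_{vw}(\cdot,x)$ is within $\xi$ of its uniform average, for all $v,w,x$. Run the rule of PermuteThenClassify on this list.

For each $(v,w)$, include a transfer with $V=U\setminus\{w\}$. Its amount is the uniform average minus the list average, in expectation over the coins. Let $\mathcal Y$ be uniform on $N(N-1)$ orders, one ending in each ordered pair. Every load is at most $2N^3\xi\le\alpha\delta$, so Lemma 9 applies. ∎

**Corollary 15.** *For $1\le n\le N/2$, let $m^*$ be the least number of orders with which a fair system can obtain $9/10$ of the utility of PermuteThenClassify on every input. Then*
$$\Omega(N/n+\log\log N)\le m^*\le(N/n)^{O(1)}\log\log N.$$

*Proof.* PermuteThenClassify is optimal on Boolean scores. So Theorem 5, with $t=3$, and Proposition 8 give the lower bound. For the upper bound take $\delta=1/10$. Use Theorem 12 if $N\ge(\alpha\delta)^{-c}$, and Proposition 14 otherwise. ∎

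## 7 Conclusions and Future Work

The adversarial-order solution of [9] cannot be improved. When a constant fraction of the candidates is selected, the $N!$ orders of the random-order solution can be reduced to $\Theta(\log\log N)$, and no further, while attaining nearly optimal utility.

Our bounds match only up to a polynomial in $N/n$, and we have not optimized the dependence on $\delta$ or the running time. It also remains to determine the best ratio with $\lambda\log\log N$ orders for each constant $\lambda>1$. Theorems 5 and 11 show that it jumps at $\lambda=1$ when $\alpha\le1/3$. We do not know whether there are further jumps. Finally, it would be interesting to know whether the repair method applies to other exact symmetry requirements in online selection, such as those of [4, 6].
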